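# Maximum Likelihood for Generalized Random Dot Product Graphs with Weak Dimensions: A Gaussian Variational Principle and a Discontinuous Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-based embeddings of a generalized random dot product graph improve on spectral embedding when the nonzero eigenvalues of the edge probability matrix lie far above the noise level. We analyze the maximum likelihood estimator without any lower bound on these eigenvalues. We assume bounded rank, incoherent eigenvectors, edge probabilities that have a common order $\rho_n$ and are bounded away from one, and $n\rho_n\to\infty$ at any rate. The fitted model may omit only eigenvalues of at most the order of the noise, and its latent positions have norm $O(\rho_n^{1/2})$. We prove that the maximized log-likelihood ratio equals, up to $o_{\mathbb P}(n)$, the maximum of an explicit functional of product Gaussian distributions. Near-maximizers of the functional give the systematic error and the squared error of the estimator. We then solve the problem for a hierarchical stochastic block model. When the ratio $R$ of within-group to between-group edge variance exceeds one and the degrees grow faster than $\log n$, maximum likelihood needs a strictly stronger signal than spectral embedding to find a subcommunity. Its phase transition is discontinuous exactly when $R>\sqrt2$.

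## 1 Introduction

The generalized random dot product graph (GRDPG) describes a network through low-dimensional latent positions whose indefinite inner products are the edge probabilities (Rubin-Delanchy et al., 2022). It contains the stochastic block model and its degree-corrected and mixed membership versions. The usual estimator of the latent positions is the adjacency spectral embedding (ASE), which fits a low-rank matrix to the adjacency matrix by unweighted least squares.

Edges have unequal variances, so the Bernoulli likelihood should do better. Xie and Xu (2023) confirmed this for a one-step estimator. Wu and Xie (2022, 2025) did so for surrogate likelihoods and for spectral-assisted network variational inference (SANVI), which represents each latent position by a Gaussian distribution. Wu and Xie (2022) identified the behavior of the actual maximum likelihood estimator (MLE) as a central open question. For related latent space models, Li et al. (2023) proved asymptotic normality of a norm-constrained MLE; see also Tian et al. (2026).

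This efficiency theory concerns strong dimensions, whose eigenvalues are much larger than the noise level $\sqrt{n\rho_n}$. Here $n$ is the number of vertices and $\rho_n$ is the edge density. The choice of estimator matters more for weak dimensions, whose eigenvalues are $O(\sqrt{n\rho_n})$, because it then decides whether the dimension is found at all. Such dimensions arise in ordinary examples. In the two-dimensional latent curve experiment of Wu and Xie (2025), the second eigenvalue is about $0.007n$, which is below $\sqrt n$ at every sample size used.

Spectral methods at this scale are described by the theory of spiked matrices (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011), and Taing and Levin (2026) study ASE with a misspecified dimension. For unequal noise variances, Guionnet et al. (2022) and Pak et al. (2023) analyze Bayes-optimal estimation and message passing with a known prior and variance profile. Grant et al. (2025) give variational formulas for pseudo-likelihood estimators in homogeneous rank-one models. These results do not cover the MLE of a GRDPG. Even its quadratic approximation is a weighted low-rank approximation problem, which is NP-hard in general (Gillis and Glineur, 2011).

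In this paper we determine the MLE to first order for any mixture of strong, weak and superfluous dimensions. We require bounded rank, incoherence, comparable edge probabilities, diverging average degree, and a fitted model that omits no strong dimension (Assumption 1). We also bound the norms of the fitted positions, which is no restriction for dense graphs fitted with a positive semidefinite matrix. Under these conditions we prove the following.

- The maximized likelihood is given by a deterministic optimization over product Gaussian distributions (Theorem 3.1). This is the family used by SANVI, with a different objective.
- The systematic error and the squared error of the MLE are those of a nearly optimal Gaussian distribution (Theorem 3.2).
- In a hierarchical block model, the threshold at which the MLE finds a subcommunity has a closed form (Theorem 4.2). For sparse assortative graphs with degrees much larger than $\log n$, it is strictly higher than the threshold of ASE. The advantage of likelihood over spectral estimation can therefore reverse at weak signal. The transition can also be discontinuous.

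Several ideas in the proofs come from elsewhere. The quadratic extension of the logarithm is that of Wu and Xie (2025). Replacing a sparse graph by Gaussian noise in an optimization problem follows Dembo et al. (2017). The square-root term in our functional has precedents in spherical spin glasses, for scalar spins of several species (Huang and Sellke, 2023) and vector spins of one species (Belius et al., 2023). Our upper bound uses Bandeira et al. (2023) and Lehner (1999). Our lower bound uses path expansions like those of Bayati et al. (2015).

Section 2 introduces the model and the functional. Section 3 states the main results, Section 4 works out two examples, and Section 5 discusses limitations. The proofs are in the appendices.

*Notations.* Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathrm F}$ for the Frobenius inner product and norm. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. For matrices they refer to the positive semidefinite order $\preceq$. We abbreviate $\rho=\rho_n$ and $D=n\rho_n$. The notation $\tilde O(\cdot)$ hides powers of $\log D$, and "whp" means with probability tending to one.

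## 2 Generalized random dot product graphs and the variational functional

### 2.1 Background on generalized random dot product graphs

Let $A$ be symmetric, with independent entries $A_{ij}\sim\mathrm{Bernoulli}(p_{0ij})$ for $i\le j$, and write $P_0=[p_{0ij}]$. The log-likelihood of a matrix $P=[p_{ij}]$ is
$$
\ell(P)=\sum_{i\le j}\{A_{ij}\log p_{ij}+(1-A_{ij})\log(1-p_{ij})\}.
$$
Fix a signature $(p,q)$, and put $d=p+q$ and $J=\mathrm{diag}(I_p,-I_q)$. A GRDPG with this signature has $P=XJX^{\mathrm T}$, where $X=[x_1,\dots,x_n]^{\mathrm T}\in\mathbb R^{n\times d}$. Following Wu and Xie (2025), we take the first $p$ columns of $X$ orthogonal to the last $q$.

**Definition 2.1.** For a constant $K$, let $\mathcal X_n$ be the set of such $X$ with $x_i^{\mathrm T}Jx_j\in[0,1]$ and $\|x_i\|^2\le K\rho_n$ for all $i,j$. An MLE is a maximizer $\widehat X$ of $\ell(XJX^{\mathrm T})$ over $\mathcal X_n$. We write
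$$
\widehat P=\widehat XJ\widehat X^{\mathrm T},\qquad L_n=\ell(\widehat P)-\ell(P_0).
$$

When $q=0$, $\rho_n=1$ and $K\ge1$, the norm bound is automatic, so $\widehat X$ is the unrestricted MLE.

**Assumption 1.** There are constants $\delta>0$ and $d_0$ such that:

(a) $\rho_n\le1$, $n\rho_n\to\infty$, and $\delta\rho_n\le p_{0ij}\le(1-\delta)\rho_n$ for all $i,j$;

(b) $P_0$ has rank at most $d_0$, and the projection $\Pi$ onto its column space satisfies $\Pi_{ii}\le1/(\delta n)$ for all $i$;

(c) $\|XJX^{\mathrm T}-P_0\|_{\mathrm F}\le\sqrt{n\rho_n}/\delta$ for some $X\in\mathbb R^{n\times d}$.

No lower bound or gap condition is placed on the eigenvalues. Item (c) holds whenever the signature is correct or too large. It also allows weak dimensions to be left out.

### 2.2 The variational functional

Let $w_{ij}=1/\{p_{0ij}(1-p_{0ij})\}$, so that $w_{ij}\asymp1/\rho$. For a matrix $\Delta$, put $\|\Delta\|_w^2=\sum_{i,j}w_{ij}\Delta_{ij}^2$.

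Consider a product distribution $\nu=\bigotimes_{i=1}^n\mathrm N_d(\mu_i,\Sigma_i)$ with $\Sigma_i\succeq0$, and write $M=[\mu_1,\dots,\mu_n]^{\mathrm T}$. For independent draws $(u_i)$ and $(u_i')$ from $\nu$, define
$$
Q_i=\sum_jw_{ij}J(\mu_j\mu_j^{\mathrm T}+\Sigma_j)J,\qquad
r_{ij}=\mathbb E(u_i^{\mathrm T}Ju_j'-p_{0ij})^2,\qquad
\mathcal R(\nu)=\sum_{i,j}w_{ij}r_{ij}.
$$
The matrix $Q_i$ is the information about vertex $i$ when the other positions are drawn from $\nu$. With $E=MJM^{\mathrm T}-P_0$, we have
$$
r_{ij}=E_{ij}^2+\mu_i^{\mathrm T}J\Sigma_jJ\mu_i+\mu_j^{\mathrm T}J\Sigma_iJ\mu_j+\mathrm{tr}(\Sigma_iJ\Sigma_jJ).\tag{2.1}
$$

**Definition 2.2.** Let $F(\Sigma,Q)=\mathrm{tr}\{(\Sigma^{1/2}Q\Sigma^{1/2})^{1/2}\}$. The variational functional and its optimal value are
$$
\Psi_n(\nu)=\sum_{i=1}^nF(\Sigma_i,Q_i)-\frac14\mathcal R(\nu),\qquad \Psi_n^*=\sup_\nu\Psi_n(\nu).
$$

The second term is the quadratic approximation to the expected Kullback–Leibler loss. The first is the amount of noise that positions with spread $\Sigma_i$ can fit. It occupies the place of the entropy in ordinary variational inference.

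## 3 The variational principle

**Theorem 3.1.** *Suppose Assumption 1 holds. There is a constant $K_0$, depending only on $\delta,d_0,d$, such that for every fixed $K\ge K_0$,*
$$
L_n=\Psi_n^*+o_{\mathbb P}(n).
$$

The next theorem describes the estimator itself.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, for any MLE there is a data-dependent product Gaussian distribution $\widehat\nu$, with mean matrix $\widehat M$, such that $\Psi_n(\widehat\nu)\ge\Psi_n^*-o_{\mathbb P}(n)$ and*
$$
\|\Pi(\widehat P-\widehat MJ\widehat M^{\mathrm T})\Pi\|_{\mathrm F}=o_{\mathbb P}(\sqrt{n\rho_n}),
$$
$$
\|\widehat P-P_0\|_{\mathrm F}^2=\sum_{i,j}r_{ij}(\widehat\nu)+o_{\mathbb P}(n\rho_n),\qquad
\|\widehat P-P_0\|_w^2=\mathcal R(\widehat\nu)+o_{\mathbb P}(n).
$$

Thus, if one of these normalized quantities has the same limit along all near-maximizers of $\Psi_n$, the MLE has that limit too. The first display is precise enough to resolve weak eigenvalues.

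**Proposition 3.3.** *Under Assumption 1, the supremum $\Psi_n^*$ is attained at a distribution for which there are positive definite matrices $g_i$ satisfying*
$$
g_i^{-1}=Q_i-\sum_jw_{ij}Jg_jJ,\qquad \Sigma_i=g_iQ_ig_i,\qquad \mu_i=g_i\sum_jw_{ij}p_{0ij}J\mu_j.\tag{3.1}
$$

**Remark 1.** The sum subtracted from $Q_i$ in (3.1) accounts for the response of the other fitted positions to the edges of vertex $i$. Without it, $\Sigma_i$ would be the inverse information $Q_i^{-1}$, which is the form of the limiting SANVI covariance. With it, $\Sigma_i\succ g_i\succ Q_i^{-1}$.

## 4 Examples

### 4.1 Strong and superfluous dimensions

**Corollary 4.1.** *Assume the conditions of Theorem 3.1. Suppose that $P_0$ has rank $d_0$, with at most $p$ positive and $q$ negative eigenvalues, and that each nonzero eigenvalue satisfies $|\lambda|/\sqrt{n\rho_n}\to\infty$. Then*
$$
L_n/n\to d_0/2+(d-d_0)\quad\text{in probability.}
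$$

A superfluous dimension adds about $n$ parameters but $2n+o_{\mathbb P}(n)$ to $2L_n$, whatever the variance profile. A weak dimension has to compete with this reward for fitting noise.

### 4.2 A hierarchical stochastic block model

Let $n$ be a multiple of four, and divide the vertices into two equal groups. Let $P_{\mathrm s}$ have entries $a\rho_n$ within groups and $b\rho_n$ between groups, where $a\ne b$ are fixed in $(0,1)$. Assume that $\rho_n$ converges and that $n\rho_n\to\infty$. Put
$$
\sigma_n^2=\frac n2\,a\rho_n(1-a\rho_n),\qquad R=\lim_{n\to\infty}\frac{a(1-a\rho_n)}{b(1-b\rho_n)}.
$$
For sparse graphs, $R=a/b$.

Split the first group into halves. Let $v$ equal $\pm\sqrt{2/n}$ on these halves and zero on the second group. For fixed $\kappa>0$, set
$$
P_0=P_{\mathrm s}+\kappa\sigma_nvv^{\mathrm T}.
$$
This is a three-block model with two strong dimensions and one weak dimension. We fit it with the correct signature and $K\ge K_0$.

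The fraction of the weak eigenvalue recovered by an estimate $P$ is $\Omega(P)=v^{\mathrm T}Pv/(\kappa\sigma_n)$. Let $\widehat P_{\mathrm{ASE}}$ retain the three eigenpairs of $A$ with the largest absolute eigenvalues. For $0\le x\le y_1$ and $y_2\ge0$, define
$$
f(x,y_1,y_2)=\sqrt{(y_1-x)(y_1+Ry_2)}+\sqrt{y_2(y_2+Ry_1)}-\frac{y_1^2+2Ry_1y_2+y_2^2}{4}+\frac{\kappa x}{2}.
$$
Finally, let
$$
\kappa_{\mathrm{ASE}}=\sqrt{1+1/R},\qquad
\kappa_{\mathrm{ML}}=\begin{cases}\sqrt{1+R},&R\le\sqrt2,\\[4pt](1+\sqrt2)\left(1+\dfrac{R}{\sqrt{R^2-1}}\right)^{-1/2},&R>\sqrt2.\end{cases}
$$

**Theorem 4.2.** *In this model the following hold, with all random limits in probability.*

*(a) $L_n/n\to1+\frac12\max f-\kappa^2/8$.*

*(b) If $\kappa<\kappa_{\mathrm{ML}}$, then $\Omega(\widehat P)\to0$. If $\kappa>\kappa_{\mathrm{ML}}$, then $f$ has a unique maximizer, its first coordinate $x^*(\kappa)$ is positive, and $\Omega(\widehat P)\to x^*(\kappa)/\kappa$.*

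*(c) As $\kappa\downarrow\kappa_{\mathrm{ML}}$, the limit of $x^*(\kappa)$ is zero if $R\le\sqrt2$ and positive if $R>\sqrt2$.*

*(d) If also $n\rho_n/\log n\to\infty$, then $\Omega(\widehat P_{\mathrm{ASE}})\to\max\{0,1-(\kappa_{\mathrm{ASE}}/\kappa)^4\}$.*

Part (d) is the usual spiked matrix calculation, included for comparison. We have $\kappa_{\mathrm{ML}}<\kappa_{\mathrm{ASE}}$ for $R<1$ and $\kappa_{\mathrm{ML}}>\kappa_{\mathrm{ASE}}$ for $R>1$. For example, $R=4$ gives $\kappa_{\mathrm{ASE}}\approx1.12$ and $\kappa_{\mathrm{ML}}\approx1.69$. At the latter value, the fraction recovered by the MLE jumps from $0$ to about $0.53$, while ASE already recovers about $0.81$.

## 5 Discussion

Under Assumption 1, one deterministic optimization problem describes the norm-constrained MLE across signal strengths and sparsity levels. The functional need not be concave. In Section 4.2 it has a maximum that fits only noise and one that also fits the weak dimension, and the jump occurs when their values cross.

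Several questions remain. We characterize aggregate errors and do not prove a limit law for an individual position. We do not give an algorithm for the MLE, since the construction in our lower bound uses $P_0$. The norm bound in Definition 2.1 is used in the proof, and we do not know whether it can be dropped for sparse or indefinite models.

## Appendix A. Preliminary Results

Assumption 1 is in force throughout.

### A.1 The functional

We use standard properties of $F$ (see Bhatia et al., 2019). It is symmetric, continuous and nondecreasing in each argument, and depends only on the nonzero eigenvalues of $\Sigma Q$. It is the maximum of $\mathbb E\,\xi^{\mathrm T}h$ over centered random vectors $\xi,h$ with covariances $\Sigma,Q$. Moreover,
$$
F(\Sigma,Q)\le(d\,\mathrm{tr}\,\Sigma Q)^{1/2},\qquad |F(\Sigma,Q)-F(\Sigma,Q')|\lesssim(\|\Sigma\|\,\|Q-Q'\|)^{1/2}.\tag{A.1}
$$
If $\Sigma,Q\succ0$ and $g\succ0$ solves $gQg=\Sigma$, then
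$$
F=\mathrm{tr}(gQ)=\tfrac12\mathrm{tr}(g^{-1}\Sigma+gQ),\qquad \partial_\Sigma F=\tfrac12g^{-1},\qquad \partial_QF=\tfrac12g.\tag{A.2}
$$

By (2.1), $\sum_i\mathrm{tr}\,\Sigma_iQ_i\le\mathcal R$, so $\Psi_n\le\sqrt{nd\mathcal R}-\mathcal R/4$. Assumption 1(c) gives $\Psi_n^*\ge-Cn$. Consequently, $\mathcal R\lesssim n$ at every $\nu$ whose value is within $O(n)$ of the optimum.

Write $G=\sum_i(\mu_i\mu_i^{\mathrm T}+\Sigma_i)$. A map $u_i\mapsto Ou_i$ with $O^{\mathrm T}JO=J$ preserves $\Psi_n$, $r_{ij}$ and $MJM^{\mathrm T}$. If $G\succ0$, diagonalize $G^{1/2}JG^{1/2}=O_1\Lambda_1O_1^{\mathrm T}$ with $\mathrm{sgn}\,\Lambda_1=J$. Then
$$
O=|\Lambda_1|^{1/2}O_1^{\mathrm T}G^{-1/2}\tag{A.3}
$$
is such a map, and it makes $G$ diagonal.

The next lemma will show that a small set of outlying vertices cannot raise the likelihood. For matrices $B_i\succeq0$, put
$$
\Psi^B(M,\Sigma)=\sum_i\{F(\Sigma_i,Q_i+B_i)-\tfrac12\mathrm{tr}\,\Sigma_iB_i\}-\tfrac14\mathcal R.
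$$

**Lemma A.1.** *For all $M,\Sigma,B$, we have $\Psi^B(M,\Sigma)\le\Psi_n^*$.*

*Proof.* We may assume that some $B_i\ne0$ and, by continuity, that $M$ has full column rank. Maximize $\Psi^{tB}(M,\Sigma)$ over $\Sigma$ and $t\in[0,1]$. Each $Q_i$ dominates a fixed positive definite matrix, so (A.1) shows that the maximum is attained.

At a maximizer every $\Sigma_i$ is nonsingular. Otherwise, adding $\varepsilon I$ to it gains at least $c\sqrt\varepsilon$ at cost $O(\varepsilon)$. Let $g_i(Q_i+tB_i)g_i=\Sigma_i$. By (A.2), stationarity in $\Sigma_i$ reads
$$
g_i^{-1}+\sum_jw_{ij}Jg_jJ=Q_i+tB_i.
$$
Multiplying on both sides by $g_i$ gives $\Sigma_i\succ g_i$. The derivative in $t$ is therefore $\frac12\sum_i\mathrm{tr}\{(g_i-\Sigma_i)B_i\}<0$, which forces $t=0$. ∎

The following lemma is used only for the examples. Let $\mathbf U$ be the matrix obtained by stacking $M,\Sigma_1^{1/2},\dots,\Sigma_n^{1/2}$, with columns $\mathbf u_a$. We pad $n\times n$ matrices with zeros when they act on these columns.

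**Lemma A.2.** *Suppose that $s$ eigenvalues of $P_0$ have modulus at least $\lambda_*$, where $\lambda_*/\sqrt D\to\infty$, and that the others are $O(\sqrt D)$. Let $\Pi_{\mathrm s}$ project onto the eigenvectors of the former. Suppose that $\mathcal R(\nu)\lesssim n$ and that $G\succ0$ is diagonal. Then $s$ "strong" coordinates have $G_{aa}\gtrsim\lambda_*$, the remaining "weak" coordinates have $G_{aa}\lesssim\sqrt D$, and*
$$
\|(I-\Pi_{\mathrm s})\mathbf u_a\|^2\lesssim D/G_{aa}\ \ (a\text{ strong}),\qquad
\|\Pi_{\mathrm s}\mathbf u_a\|\lesssim D^{3/4}/\lambda_*\ \ (a\text{ weak}).\tag{A.4}
$$
*Let $\Gamma_i$ and $J'$ be the weak blocks of $\Sigma_i$ and $J$, and let $Q_i'$ be the Schur complement of the strong block of $Q_i$. Then*
$$
\Psi_n\le\frac{ns}2+\sum_i\Big\{F(\Gamma_i,Q_i')-\frac12\mathrm{tr}\,\Gamma_iQ_i'\Big\}+\frac14\sum_{i,j}w_{ij}\mathrm{tr}(\Gamma_iJ'\Gamma_jJ')-\frac14\|E\|_w^2+o(n).\tag{A.5}
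$$

*Proof.* By (2.1), $\|\mathbf UJ\mathbf U^{\mathrm T}-P_0\|_{\mathrm F}^2=\sum r_{ij}\lesssim D$. Each $\mathbf u_a$ is an eigenvector of $\mathbf UJ\mathbf U^{\mathrm T}$, with eigenvalue $J_{aa}G_{aa}$ and squared norm $G_{aa}$. Weyl's inequality gives the claims about $G_{aa}$. Projecting the eigenvector equation by $I-\Pi_{\mathrm s}$ or $\Pi_{\mathrm s}$ gives (A.4).

Next, (2.1) gives
$$
\Psi_n=\sum_i\{F(\Sigma_i,Q_i)-\tfrac12\mathrm{tr}\,\Sigma_iQ_i\}+\tfrac14\sum_{i,j}w_{ij}\mathrm{tr}(\Sigma_iJ\Sigma_jJ)-\tfrac14\|E\|_w^2.
$$
For strong $a$, (A.4) implies $\sum_i(\Sigma_i)_{aa}=o(\sqrt D)$. Hence strong coordinates contribute $o(n)$ to the double sum.

In the coupling formula for $F(\Sigma_i,Q_i)$, split $\xi$ and $h$ into strong and weak parts. Regress $h_{\mathrm w}=\beta^{\mathrm T}h_{\mathrm s}+h'$, so that $h'$ has covariance $Q_i'$. Put $\xi'=\xi_{\mathrm s}+\beta\xi_{\mathrm w}$, and let $Q_{\mathrm s}$ be the strong block of $Q_i$. Then
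$$
\mathbb E\,\xi^{\mathrm T}h=\mathbb E\,\xi'^{\mathrm T}h_{\mathrm s}+\mathbb E\,\xi_{\mathrm w}^{\mathrm T}h'\le\tfrac s2+\tfrac12\mathbb E\,\xi'^{\mathrm T}Q_{\mathrm s}\xi'+F(\Gamma_i,Q_i').
$$
Since $\mathrm{tr}\,\Sigma_iQ_i=\mathbb E\,\xi'^{\mathrm T}Q_{\mathrm s}\xi'+\mathrm{tr}\,\Gamma_iQ_i'$, (A.5) follows. ∎

### A.2 The extended likelihood and its Gaussian counterpart

Let $W_{ij}=w_{ij}(A_{ij}-p_{0ij})$. Then
$$
\ell(P_0+\Delta)-\ell(P_0)=\sum_{i\le j}\log(1+W_{ij}\Delta_{ij}).
$$
Let $\phi(x)=\log(1+x)$ for $x\ge-1/2$, continued to the left by its second-order Taylor polynomial at $-1/2$. Define
$$
\mathcal L(\Delta)=\sum_{i\le j}\phi(W_{ij}\Delta_{ij}).
$$
This bounds the log-likelihood ratio from above, with equality when $\max|\Delta_{ij}|\le\delta\rho/2$.

All arguments of $\mathcal L$ below have entries $O(\rho)$, so the variables $W_{ij}\Delta_{ij}$ are bounded. For $|t|\lesssim\rho$, Taylor's theorem gives
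$$
\mathbb E\phi(W_{ij}t)\le-cw_{ij}t^2,\qquad \frac{\mathrm d}{\mathrm dt}\mathbb E\phi(W_{ij}t)=-w_{ij}t+O(t^2/\rho^2).\tag{A.6}
$$

The graph has $O(n^2\rho)$ edges whp. On that event, changing every entry of $\Delta$ by $O(\rho D^{-2})$ changes $\mathcal L(\Delta)$ by $O(n/D)$, and the same holds for its mean. Nets for likelihood arguments will have this entrywise precision. Also, $\mathrm{var}\,\mathcal L(\Delta)\lesssim\|\Delta\|_w^2$. Hence, if a deterministic family has a net of size $e^h$ with $h\to\infty$, Bernstein's inequality shows that whp, uniformly over the family,
$$
\mathcal L(\Delta)\le\mathbb E\mathcal L(\Delta)+C\big(\sqrt h\,\|\Delta\|_w+h+n/D\big).\tag{A.7}
$$

Let $\widetilde W$ be symmetric, with independent $\mathrm N(0,w_{ij})$ entries for $i\le j$. Put $H=\sqrt{\rho/n}\,\widetilde W$. Its variances are $S_{ij}=\rho w_{ij}/n\asymp1/n$, and $\|H\|\lesssim1$ outside an event of probability $e^{-cn}$.

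**Lemma A.3.** *Consider a deterministic family of at most $\exp(Cn\log D)$ triples $(E,Y,b)$. Here $b$ is real, and $E,Y$ are symmetric matrices of bounded rank satisfying*
$$
|E_{ij}|\lesssim\rho,\qquad |Y_{ij}|=\tilde O(\rho D^{-1/8}),\qquad \|E\|_w^2+\|Y\|_w^2=\tilde O(n).
$$
*Then*
$$
\mathbb E\max\{\mathcal L(E+Y)-\mathcal L(E)+b\}
=\mathbb E\max\{\tfrac12\langle\widetilde W,Y\rangle-\tfrac14\|E+Y\|_w^2+\tfrac14\|E\|_w^2+b\}+o(n).
$$

*Proof.* Index the pairs $i\le j$ by $e$. Put $x_e=|E_e|/\rho$ and $y_e=|Y_e|/\rho$, so that $y_e\le\varepsilon:=D^{-1/9}$ for large $n$. The centered version of $\mathcal L(E+Y)-\mathcal L(E)$ is $\sum_e(A_e-p_{0e})c_e$, where
$$
c_e=w_eY_e+O\{y_e(x_e+y_e)\},\qquad |c_e|\lesssim\varepsilon,\qquad \rho\sum_ec_e^2=\tilde O(n).
$$
By (A.6), its mean is $-\frac12\sum_ew_e\{(E_e+Y_e)^2-E_e^2\}+\tilde O(\varepsilon n)$.

Let $\gamma_e=\widetilde W_e/w_e$, which has the same variance as $A_e$. Replace the maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$ with $\beta=\varepsilon^{-1/3}$. This costs $\tilde O(n\varepsilon^{1/3})$. Now interpolate the noise along $\sqrt t\,(A_e-p_{0e})+\sqrt{1-t}\,\gamma_e$.

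The third derivative of the smoothed maximum in coordinate $e$ is at most $C\beta^2\langle|c_e|^3\rangle$ in absolute value, where the brackets denote the softmax average. Moving this coordinate by $O(1)$ changes the softmax weights by a bounded factor, because $\beta\varepsilon\le1$. Apply Gaussian integration by parts in $\gamma_e$ and Taylor expansion in $A_e$. The second-order terms cancel, and the derivative of the expectation in $t$ is at most
$$
C\beta^2\rho\sum_e\mathbb E\langle|c_e|^3\rangle=\tilde O(n\varepsilon^{1/3})
$$
in absolute value.

In the Gaussian process, replace $c_e$ by $w_eY_e$. The difference has variance $\tilde O(\varepsilon^2n)$ at each index, so its expected maximum modulus is $\tilde O(\varepsilon n)$. Finally, bounded rank gives $\sum_i|Y_{ii}|=\tilde O(\sqrt D)$. Hence replacing $\sum_{i\le j}$ by $\frac12\sum_{i,j}$ costs $o(n)$. ∎

We also use the following known result. It combines Theorem 2.10 of Bandeira et al. (2023) with the formula of Lehner (1999) for the top of the free spectrum.

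**Result A.4.** *Let $\mathsf X$ be a centered symmetric $m\times m$ matrix with jointly Gaussian entries. Put $\mathsf s^2=\|\mathbb E\mathsf X^2\|$, and let $\mathsf v^2$ be the spectral norm of the covariance matrix of its entries. For deterministic $\mathsf G\succ0$, with probability at least $1-e^{-t^2}$,*
$$
\mathsf X\preceq\mathsf G^{-1}+\mathbb E[\mathsf X\mathsf G\mathsf X]+C\{(\mathsf{sv})^{1/2}(\log m)^{3/4}+\mathsf vt\}I,
$$
*where $C$ is universal.*

## Appendix B. Proofs of the Main Results

### B.1 Proof of Proposition 3.3

By continuity and (A.3), it suffices to maximize over the closed set on which $GJ=JG$. On the part of this set where $\Psi_n\ge\Psi_n^*-1$,
$$
\mathrm{tr}\,G^2=\sum_{i,j}\mathbb E(u_i^{\mathrm T}Ju_j')^2\lesssim\|P_0\|_{\mathrm F}^2+\rho\mathcal R\lesssim D^2.
$$
So a maximizer exists.

If its $G$ were singular, the kernel would contain a unit vector $e$ with $Je=\pm e$. Adding $\varepsilon ee^{\mathrm T}$ to every $\Sigma_i$ would then gain order $\varepsilon$ at cost $O(\varepsilon^2)$. Thus $G\succ0$ and $Q_i\asymp G/\rho$. As in Lemma A.1, every $\Sigma_i$ is nonsingular. Differentiating in $\Sigma_i$ and $\mu_i$ by (A.2) gives (3.1). ∎

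We need two further properties of this maximizer. Let $\alpha_i$ be the $i$th column of $\Pi$, so that $\|\alpha_i\|^2\lesssim1/n$, and put $\bar\mu_i=M^{\mathrm T}\alpha_i$. Then
$$
g_i\asymp\Sigma_i\asymp\rho G^{-1},\qquad \sqrt D\,I\lesssim G\lesssim DI,\tag{B.1}
$$
$$
(\mu_i-\bar\mu_i)^{\mathrm T}G(\mu_i-\bar\mu_i)\lesssim\rho.\tag{B.2}
$$

To prove (B.1), use (3.1) to write
$$
g_i^{-1}=\sum_jw_{ij}J\mu_j\mu_j^{\mathrm T}J+C_i,\qquad C_i=\sum_jw_{ij}J(\Sigma_j-g_j)J.
$$
All summands are positive semidefinite and all weights are comparable, so the $g_i$ are mutually comparable. We have $g_i\succeq Q_i^{-1}$ and $\sum_i\mathrm{tr}\,g_iQ_i=\sum_iF(\Sigma_i,Q_i)\lesssim n$. Hence $g_i\asymp Q_i^{-1}$, and $\Sigma_i=g_iQ_ig_i\asymp g_i$. The lower bound on $G$ follows from $DG^{-1}\lesssim\sum_i\Sigma_i\preceq G$.

For (B.2), substitute $p_{0ij}=(P_0\alpha_i)_j=\mu_j^{\mathrm T}J\bar\mu_i-(E\alpha_i)_j$ into (3.1). This gives
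$$
g_i^{-1}(\mu_i-\bar\mu_i)=-C_i\bar\mu_i-\sum_jw_{ij}(E\alpha_i)_jJ\mu_j.
$$
In the norm $\|g_i^{1/2}\cdot\|$, the two terms have squared lengths at most $\bar\mu_i^{\mathrm T}C_i\bar\mu_i$ and $\sum_jw_{ij}(E\alpha_i)_j^2$. By (2.1) and the Cauchy–Schwarz inequality, both are $O(\|\alpha_i\|^2\mathcal R)=O(1)$.

### B.2 Proof of Theorem 3.1: the lower bound

Fix the maximizer from Section B.1, and put $\Lambda=\rho^{1/2}G^{-1/2}$.

*Step 1: a feasible family.* For a large constant $t$, let $\mathcal T$ consist of the matrices $U$ with rows $u_i=\bar\mu_i+\Lambda b_i$, where $\|b_i\|\le t$, such that $G/2\preceq U^{\mathrm T}U\preceq2G$. For $\Delta=UJU^{\mathrm T}-P_0$,
$$
\Delta_{ij}=\alpha_i^{\mathrm T}E\alpha_j+b_i^{\mathrm T}\Lambda J\bar\mu_j+b_j^{\mathrm T}\Lambda J\bar\mu_i+b_i^{\mathrm T}\Lambda J\Lambda b_j=O(t^2\rho/\sqrt D).\tag{B.3}
$$
Thus $P_0+\Delta$ has entries in $[0,1]$ for large $n$.

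Apply (A.3) to $G'=U^{\mathrm T}U$ to make the columns of $U$ orthogonal. Since $JG'J\preceq4G'$, operator monotonicity of the square root gives $|G'^{1/2}JG'^{1/2}|\preceq2G'$, that is, $O^{\mathrm T}O\preceq2I$. Also, $\|\bar\mu_i\|^2\lesssim\rho$ and $\|\Lambda b_i\|^2=o(\rho)$ by (B.1). The transformed matrix therefore lies in $\mathcal X_n$ for large $n$ whenever $K\ge K_0$, with $K_0$ independent of $t$. It follows that $L_n\ge\max_{\mathcal T}\mathcal L(\Delta)$.

By (B.3), flipping an edge changes this maximum by $O(D^{-1/2})$. Its variance is thus $O(n)$, by the Efron–Stein inequality. Apply Lemma A.3 to the triples $(0,\Delta,0)$ from a net of $\mathcal T$. The Gaussian objective changes by $o(n)$ on passing to the net, and its maximum is $O(n)$ in $L^2$. It remains to show that, for each $\varepsilon>0$ and sufficiently large $t$, whp
$$
\max_{\mathcal T}\{\tfrac12\langle\widetilde W,\Delta\rangle-\tfrac14\|\Delta\|_w^2\}\ge\Psi_n^*-\varepsilon n.\tag{B.4}
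$$

*Step 2: the construction.* Define
$$
\Theta=\sqrt{n/\rho}\,\Lambda J\Lambda,\quad N_j=\sqrt{n/\rho}\,\Lambda J\mu_j,\quad \hat g_i=\Lambda^{-1}g_i\Lambda^{-1},\quad \hat\Sigma_i=\Lambda^{-1}\Sigma_i\Lambda^{-1}.
$$
These are bounded by (B.1) and (B.2). The entries of $\hat E=\sqrt{n/\rho}\,E$ are bounded by the calculation in (B.3). For $u_i=\mu_i+\Lambda z_i$,
$$
\tfrac12\langle\widetilde W,\Delta\rangle=\tfrac12\langle H,\hat E\rangle+\sum_{i,j}H_{ij}\big(z_i^{\mathrm T}N_j+\tfrac12z_i^{\mathrm T}\Theta z_j\big),\tag{B.5}
$$
$$
\|\Delta\|_w^2=\sum_{i,j}S_{ij}\big(\hat E_{ij}+z_i^{\mathrm T}N_j+z_j^{\mathrm T}N_i+z_i^{\mathrm T}\Theta z_j\big)^2,\tag{B.6}
$$
$$
nG^{-1/2}JU^{\mathrm T}UJG^{-1/2}=\sum_j(N_j+\Theta z_j)(N_j+\Theta z_j)^{\mathrm T}.\tag{B.7}
$$

Fix $\tau\in(0,1)$ and an integer $m$. Draw $\zeta_i\sim\mathrm N(0,(1-\tau^2)\hat\Sigma_i)$, independently of each other and of $H$. Set
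$$
z_i=\zeta_i+\sum_{k=1}^m\tau^k\sum_{\substack{i_0=i,\ i_1,\dots,i_k\\\text{all distinct}}}H_{i_0i_1}\cdots H_{i_{k-1}i_k}\;\hat g_{i_0}\Theta\hat g_{i_1}\cdots\Theta\hat g_{i_{k-1}}\,(N_{i_k}+\Theta\zeta_{i_k}).
$$

*Step 3: expectations.* For an array $C=(C_j)$ of matrices, let $(\mathcal KC)_i=\hat g_i\Theta(\sum_jS_{ij}C_j)\Theta\hat g_i$. The identity $\Sigma_i=g_iQ_ig_i$ becomes
$$
\hat\Sigma_i-(\mathcal K\hat\Sigma)_i=\hat g_i\Big(\sum_jS_{ij}N_jN_j^{\mathrm T}\Big)\hat g_i\succeq0.
$$
In particular, $0\preceq(\mathcal K^m\hat\Sigma)_i\preceq\hat\Sigma_i$.

The vector $z_i$ is centered, and different paths from $i$ give orthogonal terms. Removing the distinctness constraint changes second moments by $O(1/n)$. Up to this error,
$$
\mathbb Ez_iz_i^{\mathrm T}=(1-\tau^2)\hat\Sigma_i+\sum_{k=1}^m\tau^{2k}\{\mathcal K^{k-1}(\hat\Sigma-\tau^2\mathcal K\hat\Sigma)\}_i=\hat\Sigma_i-\tau^{2m+2}(\mathcal K^m\hat\Sigma)_i.
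$$

For $i\ne j$, we have $\mathbb EH_{ij}z_i^{\mathrm T}N_j=\tau S_{ij}N_j^{\mathrm T}\hat g_iN_j$. A pair of paths contributes to $\mathbb EH_{ij}z_i^{\mathrm T}\Theta z_j$ only if one consists of the edge $ij$ followed by the other. Here $\zeta_i$ counts as a path of length zero. The covariance formula at depth $m-1$ gives
$$
\mathbb EH_{ij}z_i^{\mathrm T}\Theta z_j=\tau S_{ij}\{\mathrm{tr}(\hat g_i\Theta\hat\Sigma_j\Theta)+\mathrm{tr}(\hat g_j\Theta\hat\Sigma_i\Theta)+O(\tau^{2m})+o(1)\}.
$$
The mean of (B.5) is therefore
$$
\tau\sum_i\mathrm{tr}\,g_iQ_i+O(\tau^{2m}n)+o(n),
$$
and $\mathrm{tr}\,g_iQ_i=F(\Sigma_i,Q_i)$. The constants multiplying $\tau^{2m}$ do not depend on $\tau$ or $m$.

*Step 4: concentration.* Expand (B.5), (B.6), (B.7) and $\sum_i\|z_i\|^4$ into monomials in $H$ and $\zeta$. Each monomial is supported on a connected graph of bounded size, if a factor $S_{ij}$ is counted as an edge of weight $O(1/n)$.

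Two monomials have zero covariance unless their graphs meet and every entry of $H$ in their product occurs at least twice. A connected union with $e$ distinct edges has at most $e+1$ vertices, and contributes $O(n^{-e})$ per labeling. All four quantities thus have variance $O(n)$.

The same count with one fixed root bounds the moments of $z_i$. With two fixed roots $i\ne j$, it shows that fixed polynomials in $z_i$ and in $z_j$ have covariance $O(1/n)$. Hence (B.6) and (B.7) have means $\mathcal R$ and $nI$, up to $O(\tau^{2m}n)+o(n)$.

Choose $\tau$ close to one and then $m$ large. Whp, the objective in (B.4) at this $U$ is at least $\Psi_n^*-\varepsilon n/2$, and $\frac34G\preceq U^{\mathrm T}U\preceq\frac32G$.

Finally, replace $z_i$ by zero whenever $\|z_i\|>t/2$. By the fourth moment bound, this changes the array $(z_i)$ by $O(\sqrt n/t)$ in Frobenius norm whp. It changes (B.5)–(B.7) by $O(n/t)$. For large $t$, (B.2) shows that the resulting matrix lies in $\mathcal T$, and it satisfies (B.4). ∎

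### B.3 Proof of Theorem 3.1: the upper bound

Write $\Delta=XJX^{\mathrm T}-P_0$. The set $\mathcal X_n$ has a net of size $\exp(Cn\log D)$. By (A.6) and (A.7), whp every $X$ with $\mathcal L(\Delta)\ge\Psi_n^*-n$ satisfies $\|\Delta\|_w^2\lesssim n\log D$. It suffices to consider a deterministic net $\mathcal N$ of the subset of $\mathcal X_n$ defined by this last bound. For $X\in\mathcal N$, we have $\|\Delta\|_{\mathrm F}=\tilde O(\sqrt D)$.

*Step 1: a Gaussian distribution associated with $X$.* Let $\eta=D^{-1/(4d_0)}$. Let $V$ be an orthonormal basis matrix for the column space of $P_0$, with rows $V_i$. Partition $[n]$ into $O(D^{1/4})$ cells on each of which $\sqrt nV_i$ varies by at most $\eta$. Since $\|P_0\|\le D$, the weight $w_{ij}$ changes by a factor $1+O(\eta)$ when an index moves within its cell.

Put $X'=(I-\Pi)X$. Let $\mathcal I$ be the set of vertices at which the projection onto the column space of $X'$ has diagonal entry greater than $1/(\eta n)$. Then $|\mathcal I|\le d\eta n$. Refine the partition by making each vertex of $\mathcal I$ a singleton, and let $\mathcal A$ be the projection that averages over cells. Define
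$$
T=\Pi+\mathcal A(I-\Pi),\qquad M=TX,\qquad \Xi=X-M=(I-\mathcal A)X'.
$$
Let $\Sigma_i$ be the average of $\xi_j\xi_j^{\mathrm T}$ over the cell of $i$, where the $\xi_j$ are the rows of $\Xi$. Let $\nu_X$ be the product Gaussian distribution with parameters $(M,\Sigma)$.

We have $TV=V$, $\|T\|\le2$, and
$$
\|(I-\mathcal A)T\|=\|(I-\mathcal A)\Pi\|\lesssim\eta.\tag{B.8}
$$
Hence $\Delta=E+Y$, where
$$
E=MJM^{\mathrm T}-P_0=T\Delta T^{\mathrm T},\qquad Y=\Xi JM^{\mathrm T}+MJ\Xi^{\mathrm T}+\Xi J\Xi^{\mathrm T}.
$$
Moreover, $\Xi JM^{\mathrm T}=(I-T)\Delta T^{\mathrm T}$ and $\Xi J\Xi^{\mathrm T}=(I-T)\Delta(I-T)^{\mathrm T}$. All four pieces of $\Delta$ therefore have Frobenius norm $\tilde O(\sqrt D)$.

The orthogonality convention gives $XX^{\mathrm T}=|XJX^{\mathrm T}|$, so
$$
\|X'\|^2\le\|(I-\Pi)XX^{\mathrm T}\|_{\mathrm F}=\|(I-\Pi)\Delta\|_{\mathrm F}=\tilde O(\sqrt D).
$$
We have $\xi_i=0$ on $\mathcal I$, and $\|\xi_i\|\le2\|X'\|/\sqrt{\eta n}$ elsewhere. Together with $\|x_i\|^2\le K\rho$, this gives
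$$
|Y_{ij}|=\tilde O(\rho D^{-1/8}),\qquad |E_{ij}|\lesssim\rho.
$$
For a unit vector $a$ in the span of $V$ and $X'$, and for $i\notin\mathcal I$, we have $|(Ta)_i|\lesssim(\eta n)^{-1/2}$. This span contains the column space of $\Delta$. Therefore
$$
|E_{ij}|=\tilde O(\rho D^{-1/4})\qquad(i,j\notin\mathcal I).\tag{B.9}
$$

Replace $w$ by weights that are constant on pairs of cells, at relative cost $O(\eta)$. Left and right multiplication by $\mathcal A$ are orthogonal projections for the resulting inner product. By (B.8) and $\mathcal A\Xi=0$, the four pieces of $\Delta$ have pairwise inner products $\tilde O(\eta n)$. Their squared norms are the weighted sums of the four terms in (2.1). The same argument applies with unit weights. Thus
$$
\|\Delta\|_w^2=\mathcal R(\nu_X)+o(n),\qquad \|\Delta\|_{\mathrm F}^2=\sum_{i,j}r_{ij}(\nu_X)+o(D).\tag{B.10}
$$

*Step 2: the noise that can be fitted.* We claim that, outside an event of probability $e^{-\sqrt n}$,
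$$
\tfrac12\langle\widetilde W,Y\rangle\le\sum_iF(\Sigma_i,Q_i)+o(n)\qquad\text{for all }X\in\mathcal N.\tag{B.11}
$$

The case $\Xi=0$ is trivial. Otherwise, factor $\Xi=Z\Phi$, where $Z$ has the same column space as $\Xi$ and $Z^{\mathrm T}Z=nI$. In this step, put $\Theta=\sqrt{n/\rho}\,\Phi J\Phi^{\mathrm T}$ and $N=\sqrt{n/\rho}\,MJ\Phi^{\mathrm T}$. Then
$$
\langle\widetilde W,Y\rangle=\langle Z,HZ\Theta\rangle+2\langle Z,HN\rangle.
$$
By Step 1, $\|\Theta\|=\tilde O(1)$, $\|N\|_{\mathrm F}=\tilde O(\sqrt n)$ and $\|(I-\mathcal A)N\|_{\mathrm F}=\tilde O(\eta\sqrt n)$.

Approximate $\Theta$ by a symmetric $\Theta'$ from an $\eta$-net. Approximate $\mathcal AN$ by $N'$ from an $\eta\sqrt n$-net of matrices that are constant on cells. This changes the last display by $\tilde O(\eta n)$. Including the choice of $\mathcal I$, there are at most $\exp(C\eta n\log D)$ possibilities.

Take $g_i=\eta I$ on $\mathcal I$. On each other cell, let $g_i$ be a common matrix from an $n^{-10}$-net of $\{g:n^{-1}I\preceq g\preceq nI\}$. These choices number at most $\exp(CD^{1/4}\log n)$, which is absorbed in the previous count. Apply Result A.4 to
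$$
\mathsf X=\begin{pmatrix}H\otimes\Theta'&n^{-1/2}\mathrm{vec}(HN')\\ n^{-1/2}\mathrm{vec}(HN')^{\mathrm T}&0\end{pmatrix},\qquad \mathsf G=\mathrm{diag}(g_1,\dots,g_n,\sqrt n),
$$
where $\mathrm{vec}$ stacks rows. Here $\mathsf s=\tilde O(1)$ and $\mathsf v=\tilde O(n^{-1/2})$. Take $t^2=\eta n\log^2D$ and a union bound. Evaluating the resulting inequality at $(\mathrm{vec}\,Z,\sqrt n)$ gives, for all the choices simultaneously,
$$
\langle\widetilde W,Y\rangle\le\sum_iz_i^{\mathrm T}g_i^{-1}z_i+\sum_i\mathrm{tr}(g_i\tilde Q_i)+o(n),\tag{B.12}
$$
where $\tilde Q_i=\sum_jS_{ij}(\Theta'z_j+N_j')(\Theta'z_j+N_j')^{\mathrm T}$.

Let $\tilde\Sigma_i$ be the cell average of $z_jz_j^{\mathrm T}$, so that $\Sigma_i=\Phi^{\mathrm T}\tilde\Sigma_i\Phi$. Since $\mathcal AZ=0$, we have $\tilde Q_i=\Phi Q_i\Phi^{\mathrm T}+\tilde O(\eta)$. These matrices have norm $\tilde O(1)$ and vary by $\tilde O(\eta)$ within a cell.

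On each cell outside $\mathcal I$, fix a representative $i'$. Choose $g_i$ by (A.2) for the pair
$$
\big(\tilde\Sigma_{i'}+\sqrt\eta\,I,\ \ \Phi Q_{i'}\Phi^{\mathrm T}+\sqrt\eta\,I\big),
$$
and round it to the net. By (A.1) and $\sum_i\mathrm{tr}\,\tilde\Sigma_i\le nd$, the right side of (B.12) is at most
$$
2\sum_iF(\tilde\Sigma_i,\Phi Q_i\Phi^{\mathrm T})+o(n)=2\sum_iF(\Sigma_i,Q_i)+o(n).
$$
This proves (B.11).

*Step 3: return to the likelihood.* Apply Lemma A.3 to the triples $(E,Y,b)$ with
$$
b=\tfrac14\|\Delta\|_w^2-\tfrac14\|E\|_w^2-\sum_iF(\Sigma_i,Q_i),
$$
together with the zero triple. By (B.11), the Gaussian maximum has expectation $o(n)$. The Bernoulli maximum is nonnegative, so it is $o_{\mathbb P}(n)$ by Markov's inequality. With (B.10), this gives, uniformly on $\mathcal N$,
$$
\mathcal L(\Delta)\le\Psi_n(\nu_X)+\mathcal L(E)+\tfrac14\|E\|_w^2+o_{\mathbb P}(n).
$$

The matrix $E$ is determined by $\mathcal I$, $V^{\mathrm T}X$ and the cell means of $X'$. These matrices therefore have a net of size $\exp(C\eta n\log D)$. By (A.7), $\mathcal L(E)\le\mathbb E\mathcal L(E)+o_{\mathbb P}(n)$ uniformly.

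Let $\mathcal E$ be the part of $\|E\|_w^2$ that comes from pairs with at least one index in $\mathcal I$. Use the first bound in (A.6) on these pairs. On the other pairs, use the second bound together with (B.9). We obtain, for a constant $c>0$,
$$
\mathcal L(\Delta)\le\Psi_n(\nu_X)+(\tfrac14-c)\mathcal E+o_{\mathbb P}(n).\tag{B.13}
$$

*Step 4: the outlying vertices.* Let $V_\circ$ and $M_\circ$ consist of the rows of $V$ and $M$ outside $\mathcal I$. Form $M'$ from $M$ by replacing each row $i\in\mathcal I$ with
$$
\mu_i'=M_\circ^{\mathrm T}a_i,\qquad a_i=V_\circ(V_\circ^{\mathrm T}V_\circ)^{-1}V_i.
$$
By Assumption 1(b), $\sum_{i\in\mathcal I}\|a_i\|^2\lesssim\eta$. This linear operation leaves $V$ unchanged. Hence $M'JM'^{\mathrm T}-P_0$ agrees with $E$ on pairs outside $\mathcal I$, and has squared weighted norm $\tilde O(\eta n)$ on the remaining pairs. Also, $\sum_{i\in\mathcal I}\mu_i'\mu_i'^{\mathrm T}\lesssim\eta M^{\mathrm T}M$.

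Put $B_j=\sum_{i\in\mathcal I}w_{ij}J\mu_i\mu_i^{\mathrm T}J$. Then $Q_j(M',\Sigma)+B_j\succeq Q_j(M,\Sigma)$, and (2.1) gives
$$
\mathcal R(M',\Sigma)=\mathcal R(M,\Sigma)-\mathcal E-2\sum_j\mathrm{tr}\,\Sigma_jB_j+\tilde O(\eta n).
$$
By Lemma A.1,
$$
\Psi_n(\nu_X)+\tfrac14\mathcal E\le\Psi^B(M',\Sigma)+o(n)\le\Psi_n^*+o(n).
$$
Substituting into (B.13) yields, uniformly on $\mathcal N$,
$$
\mathcal L(\Delta)\le\Psi_n^*-c\,\mathcal E+o_{\mathbb P}(n).\tag{B.14}
$$
Together with Section B.2, this proves Theorem 3.1. ∎

### B.4 Proof of Theorem 3.2

By Section B.2, whp there is a net point $X\in\mathcal N$ that approximates $\widehat X$ and satisfies $\mathcal L(\Delta)\ge\Psi_n^*-o_{\mathbb P}(n)$. Its probability matrix is within $O(1/D)$ of $\widehat P$ in Frobenius norm. Set $\widehat\nu=\nu_X$.

By (B.14), $\mathcal E=o_{\mathbb P}(n)$. Then (B.13) gives $\Psi_n(\widehat\nu)\ge\Psi_n^*-o_{\mathbb P}(n)$. The two loss formulas are (B.10). Finally, (B.8) implies $\|\Pi(I-T)\|\lesssim\eta$, so $\|\Pi Y\Pi\|_{\mathrm F}=\tilde O(\eta\sqrt D)=o(\sqrt D)$. ∎

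### B.5 Proof of Corollary 4.1

Put $k=d-d_0$. By continuity and (A.3), we may apply Lemma A.2 to a near-maximizer, with $s=d_0$.

For a unit vector $b$ in the weak coordinates, $b^{\mathrm T}Q_i'b$ is the minimum over $\beta$ of the squared norm of $\mathbf UJ(\beta,b)$, where the rows belonging to vertex $j$ have weight $w_{ij}$. The minimizer satisfies $\sum_a\beta_a^2G_{aa}\lesssim\sqrt D$. Keep only the rows that come from the $\Sigma_j^{1/2}$. By (A.4), the strong part has unweighted squared norm $o(\sqrt D)$ on these rows. Hence
$$
Q_i'\succeq\sum_jw_{ij}J'\Gamma_jJ'-o(\sqrt D/\rho)I.
$$
By (A.1), $F(\Gamma_i,Q_i')\le k+\frac14\mathrm{tr}\,\Gamma_iQ_i'$. Since $\sum_i\mathrm{tr}\,\Gamma_i\lesssim\sqrt D$, (A.5) gives $\Psi_n^*\le n(d_0/2+k)+o(n)$.

Conversely, write $P_0=X_0J_0X_0^{\mathrm T}$, where $X_0$ has $d_0$ orthogonal columns and $J_0$ is diagonal with entries $\pm1$. Let $Q_i^0=\sum_jw_{ij}J_0x_{0j}x_{0j}^{\mathrm T}J_0$. The symmetric form of Sinkhorn's (1964) scaling theorem provides $\gamma_i>0$ with $\gamma_i\sum_jw_{ij}\gamma_j=4$.

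Take $M=[X_0,0]$ and $\Sigma_i=\mathrm{diag}\{(Q_i^0)^{-1},\gamma_iI_k\}$, with coordinates ordered to match $J$. Then $F(\Sigma_i,Q_i)\ge d_0+2k$ and $\mathcal R=2nd_0+4nk+o(n)$. This gives the matching lower bound, and Theorem 3.1 completes the proof. ∎

### B.6 Proof of Theorem 4.2

*Reduction to $f$.* Apply Lemma A.2 to a near-maximizer, with $s=2$ and $\lambda_*\asymp D$. The weak coordinate has positive sign. Let $\mu\in\mathbb R^n$ now denote the weak column of $M$, and let $\gamma_i=\Gamma_i$.

The weights are constant on pairs of groups up to a factor $1+O(D^{-1/2})$, and $\Pi_{\mathrm s}$ averages within the two groups. By (A.4), the entries of $Q_i$ that join a strong coordinate to the weak one are $O(D^{1/4}/\rho)$. Therefore
$$
Q_i'=\sum_jw_{ij}(\gamma_j+\mu_j^2)+O(D^{-1/2}/\rho).
$$
Also by (A.4), with an error measured in Frobenius norm,
$$
(I-\Pi_{\mathrm s})E(I-\Pi_{\mathrm s})=\mu\mu^{\mathrm T}-\kappa\sigma_nvv^{\mathrm T}+O(1).
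$$
It follows that $\|E\|_w^2\ge\|\mu\mu^{\mathrm T}-\kappa\sigma_nvv^{\mathrm T}\|_w^2-o(n)$.

Let $\sigma_ny_l$ be the sum of $\gamma_i+\mu_i^2$ over group $l$, and let $\sigma_nx=(v^{\mathrm T}\mu)^2$. The sums of $\gamma_i$ over the two groups are at most $\sigma_n(y_1-x)$ and $\sigma_ny_2$. Substituting in (A.5) and applying the Cauchy–Schwarz inequality within each group gives
$$
\Psi_n\le n+\frac n2\Big\{f(x,y_1,y_2)-\frac{\kappa^2}4\Big\}+o(n),\qquad \Omega(MJM^{\mathrm T})=\frac x\kappa+o(1).\tag{B.15}
$$

At a maximizer of $f$, this bound is attained up to $o(n)$. Choose the strong coordinates as in Section B.5, using $P_{\mathrm s}$. Take $\mu=\sqrt{\sigma_nx}\,v$, and let $\gamma_i$ equal $2\sigma_n(y_1-x)/n$ on the first group and $2\sigma_ny_2/n$ on the second. Then each $Q_i$ is block diagonal up to a factor $1+o(1)$, and direct substitution gives equality.

Theorem 3.1 now yields (a). The upper level sets of $f$ are compact. Hence Theorem 3.2 and (B.15) show that $\kappa\Omega(\widehat P)$ approaches, in probability, the set of first coordinates of maximizers of $f$.

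*The threshold.* If $y_1=0$, then $f\le1$. Otherwise, put
$$
k=y_2/y_1,\qquad r=\sqrt{1+Rk},\qquad \beta=\sqrt{k(k+R)}/r.
$$
The optimal $x$ is $y_1\max(0,1-r^2/\kappa^2)$. Maximizing next over $y_1$ gives the profile
$$
\frac{(c+\beta)^2}{1+\beta^2},\qquad c=\begin{cases}1,&\kappa\le r,\\ (\kappa/r+r/\kappa)/2,&\kappa>r.\end{cases}
$$
When $c=1$, the profile is at most $2$, with equality only at $k=1$. In particular, the maximum of $f$ on $\{x=0\}$ is $2$.

When $c>1$, the profile is at least $2$ if and only if $c\ge\sqrt{2(1+\beta^2)}-\beta$. For $k>1$, the case $c>1$ requires $\kappa>\sqrt{1+R}$. For $k\le1$ we have $\beta\le1$, and the condition is equivalent to
$$
\kappa\ge h(k):=(1+\sqrt2)\Big\{\sqrt{1+2Rk+k^2}-\sqrt{k(k+R)}\Big\}.
$$
The same equivalence holds with strict inequalities. Note that $h(1)=\sqrt{1+R}$, and that $h(k)>r$ for $k<1$. Thus all maximizers have $x=0$ when $\kappa<\min_{[0,1]}h$, and all have $x>0$ when $\kappa>\min_{[0,1]}h$.

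Squaring the two terms in the derivative shows that $h'(k)$ has the sign of
$$
1-R^{-2}-\Big(\frac{R+k}{R+2k}\Big)^2.
$$
This expression increases in $k$ and is negative at $k=0$. It is positive at $k=1$ exactly when $R>\sqrt2$.

For $R\le\sqrt2$, the unique minimizer of $h$ is therefore $k=1$. For $R>\sqrt2$, put $\omega=\sqrt{1-R^{-2}}$. The minimizer is then $k=R(1-\omega)/(2\omega-1)<1$, and the minimum is $(1+\sqrt2)\sqrt{\omega/(1+\omega)}$. In both cases, $\min h=\kappa_{\mathrm{ML}}$.

*Uniqueness.* A maximizer has $y_2>0$ and $x<y_1$, because the square roots have infinite slope at zero. At an interior stationary point, put $g=\sqrt{y_2/(y_2+Ry_1)}$. The stationarity equations give
$$
y_1+Ry_2=\kappa+\kappa^{-1}+Rg,\qquad y_2+Ry_1=g+g^{-1}+R/\kappa.
$$
So $g$ determines the point. Eliminating $y_1$ and $y_2$ yields
$$
R\kappa=g^{-1}+(R^2-1)(g^3+Rg^2/\kappa).
$$
The right side is strictly decreasing in $g$ if $R\le1$ and strictly convex if $R>1$. There are thus at most two interior stationary points. Two distinct maximizers with $x>0$ would produce a third, by Rolle's theorem applied to the profile on the interval $\{k>0:r<\kappa\}$. This proves (b).

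*Continuity or a jump.* If $R\le\sqrt2$, every maximizer at $\kappa=\kappa_{\mathrm{ML}}$ has $x=0$. Compactness then gives $x^*(\kappa)\to0$ as $\kappa\downarrow\kappa_{\mathrm{ML}}$.

If $R>\sqrt2$, the minimizer of $h$ gives a maximizer of $f$ at $\kappa_{\mathrm{ML}}$ with first coordinate $x_0>0$. Since $\kappa$ enters $f$ only through $\kappa x/2$, comparing optimality at the two values of $\kappa$ shows that $x^*(\kappa)\ge x_0$ for all $\kappa>\kappa_{\mathrm{ML}}$. This proves (c).

*The spectral estimator.* We follow the resolvent argument of Benaych-Georges and Nadakuditi (2011). Put $\sigma=\kappa_{\mathrm{ASE}}\sigma_n$, $\theta=\kappa/\kappa_{\mathrm{ASE}}$ and $H_0=(A-P_0)/\sigma$. The variances in each row of $H_0$ sum to $1+o(1)$. Since $D/\log n\to\infty$, we have $\|H_0\|\le2+o_{\mathbb P}(1)$ (Benaych-Georges et al., 2020).

The usual count of doubled trees shows that $V^{\mathrm T}H_0^jV$ converges in probability to the $j$th semicircle moment times $I_3$. Hence $V^{\mathrm T}(z-H_0)^{-1}V\to m(z)I_3$ for nonreal $z$, where $m(z)=(z-\sqrt{z^2-4})/2$. The Woodbury identity then gives
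$$
v^{\mathrm T}(z-A/\sigma)^{-1}v\to\{m(z)^{-1}-\theta\}^{-1}.
$$
The limiting spectral measure has no atom if $\theta\le1$. If $\theta>1$, it has one atom, of mass $1-\theta^{-2}$, at $\theta+\theta^{-1}$.

By Weyl's inequality, two eigenvalues of $A/\sigma$ have order $\sqrt D$. The rest are bounded, and at most one of them exceeds $2+o_{\mathbb P}(1)$ in modulus. The two leading eigenvectors have inner product $O_{\mathbb P}(D^{-1/2})$ with $v$, so they contribute $o_{\mathbb P}(1)$ to $\Omega$. The third eigenpair contributes $o_{\mathbb P}(1)$ if $\theta\le1$. If $\theta>1$, its contribution tends to $(\theta+\theta^{-1})(1-\theta^{-2})/\theta=1-\theta^{-4}$. This proves (d). ∎
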